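# Generalization Error Bounds for Squared-loss Mutual Information Regularization: Unlabeled Data Pay for the Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Niu et al. (2013) bounded the error of binary *squared-loss mutual information regularization* (SMIR) by its empirical error plus a term of order $\rho/\sqrt l$, where $\rho$ is the ratio of norm to margin and $l$ is the number of labeled points. They obtained $\rho/\sqrt n$, with $n$ the total sample size, only when every hidden label is revealed. We prove a closed-form bound with the term $\rho/\sqrt n$ that uses no hidden label. Once each training margin is reduced by its own leverage, the remaining deviation has the form of a test-set bound, with no norm or dimension term. The result is distribution-free, covers multi-class SMIR, and has a converse on the unlabeled sample. It can be nearly exact where the optimal uniform margin bound is vacuous.

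## 1. Introduction

Semi-supervised methods are meant for problems with few labeled and many unlabeled points. An error bound for such a method should therefore charge the complexity of the classifier to the unlabeled points, as far as this is possible.

For SMIR, Theorem 2 of Niu et al. (2013) gives two bounds. The first can be computed, but its complexity term $2\rho/\sqrt l$ is divided only by the labeled sample size. The second has the term $2\rho/\sqrt n$, but its empirical error involves the labels of all $n$ points. A sharper analysis of the kernel ball cannot close this gap. The margin bound of Larsen & Schalburg (2025) matches the lower bound of Grønlund et al. (2020), and at any fixed positive empirical error it is still of order $\rho/\sqrt l$.

We use the analytical solution of SMIR instead. Let $\tau$ be the fraction of labeled points whose margin, minus their *leverage*, is small. We show that the risk is at most

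$$\tau+O\Big(\sqrt{\tau L/l}+L/l\Big)+O\big(\rho/\sqrt n\big),$$

where $L$ is $\ln(1/\delta)$ plus an iterated logarithm. The constants are explicit. They depend on the margin parameter and on three quantities computed from the observed data. Since the bound concerns the solution itself, the lower bounds for the kernel ball do not apply to it.

The proof rests on a counting inequality that turns leave-one-out estimates into high-probability bounds. It requires stability only at the observed sample, only under the addition of points, and only in a squared-sum sense.

Section 2 recalls SMIR and Section 3 states the bounds. Section 4 compares them with earlier results, and Section 5 works out two examples. Proofs are in the appendix.

## 2. Squared-loss Mutual Information Regularization

### 2.1. Preliminaries

Let $(x_1,y_1),\dots,(x_n,y_n)$ be i.i.d. in $\mathcal X\times\{1,\dots,c\}$, with $c\ge2$. The first $l\ge1$ labels are observed and the other $u=n-l\ge1$ are hidden.

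Fix a nonnegative positive semidefinite kernel $k$ with $0<k(x,x)\le B_k^2$. Let $K$ be its $n\times n$ kernel matrix, let $D=\operatorname{diag}(d_1,\dots,d_n)$ contain the row sums of $K$, and put $\Phi_n(x)=(k(x,x_j))_{j\le n}$. Fix $\gamma>0$ and $\lambda>\gamma c/n$, which is the convexity condition of Niu et al. Since $D-K$ is a graph Laplacian,

$$M:=\lambda D-\frac{\gamma c}{n}K\succeq\Big(\lambda-\frac{\gamma c}{n}\Big)D\succ0 .$$

### 2.2. Analytical solution

Let $z_j$ be the $j$-th column of $K^{1/2}$, and let $e_y$ be the $y$-th unit vector of $\mathbb R^c$. The SMIR parameter matrix is $D^{1/2}W$, and the vector of class scores is $q(x)$, where

$$Q=\sum_{i\le l}z_iz_i^\top+lM,\qquad W=Q^{-1}\sum_{i\le l}z_ie_{y_i}^\top,\qquad q(x)=W^\top K^{-1/2}\Phi_n(x).\tag{1}$$

If $K$ is singular we use the pseudo-inverse. In either case $q(x_j)=W^\top z_j$. As in the original theorem, the scores are not post-processed.

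The *margin* is $m(x,y)=q_y(x)-\max_{y'\ne y}q_{y'}(x)$, and we write $m_j=m(x_j,y_j)$. When $c=2$, the function $f=q_1-q_2$ is the decision function of Niu et al., and $m(x,y)=yf(x)$ for labels coded as $\pm1$.

### 2.3. Corrected margins

Define $H=K^{1/2}Q^{-1}K^{1/2}$. The *leverage* of $x_j$ is $h_j=H_{jj}$. For a labeled point, $h_i$ is the part of $m_i$ contributed by its own label. We compare the distribution functions

$$\tau(t)=\frac1l\#\{i\le l:\ m_i-h_i\le t\},\qquad R_u(t)=\frac1u\#\{j>l:\ m_j\le t\}.$$

The first is observed, while the second depends on the hidden labels.

Let $H_{UU}$ be the block of $H$ indexed by the unlabeled points, and let $\Pi=\sqrt2\,(I_c-\mathbf 1\mathbf 1^\top/c)$. The bounds use three further observed quantities:

$$b=\max_{j>l}\max_y\|\Pi(e_y-q(x_j))\|_2,\qquad g=\min\Big\{1,\max_{j>l}h_j\Big\},\qquad \Gamma=\frac lu\|H_{UU}\|_2 .$$

We always have $b\ge1$, and $b\le2$ if the $q(x_j)$ are probability vectors. For two classes, $b=1+\max_{j>l}|f(x_j)|$. The number $\Gamma$ measures how well the labeled inputs cover the unlabeled ones.

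## 3. Generalization Error Bounds

Fix $0<\eta\le1$ and $0<\delta<1$. Put

$$\beta=\frac{b^2}{\eta^2},\qquad \omega=1+\frac{2l}{u}+10(1+\Gamma)\beta g,\qquad \zeta=25\,\Gamma(1+\Gamma)\beta .$$

For $t\in[0,1]$, with the convention $\omega/0=\infty$, define

$$L(t)=\ln\frac2\delta+2\ln\big(2+\ln\min\{l,\omega/t\}\big),$$

$$\Psi(t)=t+\frac32\sqrt{\frac{\omega\,t\,L(t)}{l}}+\frac{(7\omega+4\zeta)L(t)}{l}.$$

The first theorem estimates the error on the hidden labels.

**Theorem 1.** *Fix $\theta\ge0$. Each of the following inequalities holds with probability at least $1-\delta$:*

$$R_u(\theta)\le\Psi\big(\tau(\theta+2\eta)\big),\tag{2}$$

$$1-R_u(0)\le\Psi\big(1-\tau(-3\eta)\big).\tag{3}$$

Thus, up to the deviation terms, the error on the unlabeled sample lies between $\tau(-3\eta)$ and $\tau(2\eta)$, whatever the distribution.

For unseen data, let $\|\cdot\|_k$ be the norm of the reproducing kernel Hilbert space, and set

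$$\rho=\frac{B_k\|f\|_k}{\eta}\quad(c=2),\qquad \rho=\frac{2\sqrt c\,B_k}{\eta}\Big(\sum_y\|q_y\|_k^2\Big)^{1/2}\quad(c>2).$$

For invertible $K$, the norm $\|f\|_k$ is the quantity $B_{\mathcal F}$ of Niu et al.

**Theorem 2.** *Let $r=\max\{1,\lceil\rho\rceil\}$. With probability at least $1-2\delta$,*

$$\Pr_{(x,y)}\{m(x,y)\le0\}\ \le\ \Psi\big(\tau(3\eta)\big)+\frac{2r}{\sqrt n}+\sqrt{\frac{\ln(r(r+1)/\delta)}{2n}}.\tag{4}$$

The right-hand side uses no hidden label, yet the norm is divided by $\sqrt n$. The function $\Psi$ has no explicit dependence on $c$. When $g$ and $l/u$ tend to zero with $\beta$ and $\Gamma$ bounded, $\omega$ tends to one. The coefficient of $\sqrt{\tau L/l}$ is then $3/2$, and Section 5 shows that it cannot be below $\sqrt2$.

The bound can also be read in terms of ordinary training margins, because

$$\tau(3\eta)\le\frac1l\#\{i\le l:m_i\le4\eta\}+\frac1l\#\{i\le l:h_i>\eta\}.$$

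The last term vanishes when all leverages are at most $\eta$. The next result shows that mild regularization controls both the leverages and $\Gamma$.

**Proposition 3.** *Let $\bar Q=(l/n)K+lM$ and $\kappa=\max_jz_j^\top\bar Q^{-1}z_j$. Then*

$$\kappa\le\frac{B_k^2}{l(\lambda-\gamma c/n)\min_jd_j}.$$

*Conditionally on the unordered sample, with probability at least $1-n\exp\big(-\frac1{8(\kappa+1/l)}\big)$, we have $\Gamma\le2n/u$ and $\max_jh_j\le2\kappa$.*

It is therefore enough that $\kappa+1/l$ be a small multiple of $1/\ln n$. The theorems themselves assume nothing about $\kappa$.

*Remark 1.* The proof of Theorem 1 uses only that $M$ is positive definite and that permuting the inputs permutes its rows and columns. It therefore also covers Laplacian regularized least squares (Belkin et al., 2006) and kernel ridge regression.

*Remark 2.* Inequality (4) is not smaller than the norm-based bounds on every sample. It uses a threshold loss in place of the ramp loss, and it is uninformative when $\Gamma$ is very large or most labeled leverages are near one. A union bound allows one to take the smaller of (4) and any other valid bound. We do not claim that the dependence on $\eta$, $b$ and $\Gamma$ is optimal.

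## 4. Related Works

**Uniform margin bounds.** The bounds of Niu et al. come from Rademacher averages (Bartlett & Mendelson, 2002). If $\hat\tau$ is the fraction of training margins at most $\eta$, Larsen & Schalburg (2025) bound the risk, for $1\le\rho\le\sqrt l$, by

$$\hat\tau+O\left(\sqrt{\hat\tau\,\frac{\rho^2\ln(e/\hat\tau)+\ln(e/\delta)}{l}}+\frac{\rho^2\ln(el/\rho^2)+\ln(e/\delta)}{l}\right).\tag{5}$$

This is optimal among uniform bounds in these parameters. Hanneke & Kontorovich (2026) remove the logarithm for the hard-margin SVM, leaving $\rho^2/l$. Transductive Rademacher bounds (El-Yaniv & Pechyony, 2009; Tolstikhin et al., 2015) let the class depend on the unlabeled inputs, but still charge its complexity to the labeled sample. Localization (Bartlett et al., 2005) replaces the squared norm by an effective dimension, which is again divided by $l$.

**Stability.** Bounds from uniform stability (Bousquet & Elisseeff, 2002; Cortes et al., 2008; Bousquet et al., 2020) contain a term at least linear in the worst-case effect of one training point. For least squares, a point's label affects its own prediction in proportion to its leverage. These bounds thus need leverages of order $1/\sqrt l$ to reach the rate $1/\sqrt l$. Theorem 1 reaches that rate even with constant leverages, provided $b$ and $\Gamma$ are bounded and $u\ge l$.

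**Leave-one-out analysis.** The relation between leverage and leave-one-out prediction is classical (Craven & Wahba, 1979). It is also known that leave-one-out arguments give bounds in expectation for kernel and graph methods (Zhang, 2003; Johnson & Zhang, 2007; see also Oberman, 2026). Kale et al. (2011) and Bayle et al. (2020) obtain variance bounds and limit theorems for cross-validation from mean-square stability. Patil et al. (2022) prove consistency for ridge regression under random-matrix assumptions. Theorem 1 is a finite-sample statement with exponential confidence, and all its stability parameters are observed.

**The counting argument.** One step of our Lemma 4 is the double counting behind the sampling lemma of Gärtner & Welzl (2001). Adding several ghost points to obtain a tail bound is an established device, used for instance by Hanneke & Kontorovich (2026). The result closest in spirit is the two-sided estimate of Campi & Garatti (2023) for compression schemes, where points outside the compression leave the output unchanged. In SMIR every labeled point can change the output. We handle this by weighting chains of added points and showing that many chains move few margins.

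## 5. Examples

Both examples use two classes, a Gaussian kernel and $u=l^4$, with $l\to\infty$ and $\delta$ fixed.

**Example 1: separation from earlier bounds.** Let $x$ be uniform on the $N$ vertices of a regular simplex, where $N$ is even and $\mu=l/N\sim\ln^2l$. Choose the kernel width so that $k(x,x')=1-\varepsilon$ for $x\ne x'$, with $\varepsilon=N/(32l)$. Give half of the vertices each clean label, and flip labels independently with probability $\nu\in[0,1/8]$. Take $\gamma=\lambda n/4$.

By Chernoff bounds, with probability tending to one every vertex $x$ has the following properties:

- it has $N_x\in[\mu/2,2\mu]$ labeled copies;
- fewer than a quarter of these are flipped;
- it has at most $2u/N$ unlabeled copies.

The $N$ distinct vectors $z_j$ are linearly independent. By the Woodbury identity, $H_{ij}\to\mathbf 1\{x_i=x_j\}/N_{x_i}$ as $\lambda\to0$. For each $l$ there are finitely many samples, so we may fix $\lambda$ small enough to make the errors in this limit negligible.

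In the limit, $f(x)$ is the mean observed label at $x$. It has the clean sign and modulus in $(1/2,1]$, so the risk is $\nu$. Moreover $b\le2$, $\Gamma\le4$ and $\max_jh_j\le2/\mu$. The kernel matrix of the vertices is $\varepsilon I+(1-\varepsilon)\mathbf 1\mathbf 1^\top$, which gives

$$8l=\frac{N}{4\varepsilon}\le\|f\|_k^2\le\frac N\varepsilon=32l .$$

With $\eta=1/8$, the quantity $\tau(3\eta)$ is the fraction $\hat\nu$ of flipped observed labels. Writing $L=L(\hat\nu)$, the right-hand side of (4) becomes

$$\hat\nu+\Big(\frac32+o(1)\Big)\sqrt{\frac{\hat\nu L}{l}}+O\Big(\frac Ll\Big).$$

For $\nu=0$ this is $O(\ln\ln l/l)$.

In contrast, every margin parameter up to $5/2$ gives $\rho^2>l$, and every larger one gives an empirical ramp or threshold loss above $1/2$. Neither (5) nor the computable bound of Niu et al. certifies anything better than guessing. The effective dimension per label, $N/l$, and the effect of one label on $f$ are both of order $1/\ln^2l$. Bounds containing either term therefore converge only logarithmically.

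For $\nu>0$, the central limit theorem shows that $\nu-\hat\nu$ exceeds $z\sqrt{\nu(1-\nu)/l}$ with probability tending to the normal tail at $z$. Letting $l\to\infty$, then $\delta\to0$, then $\nu\to0$ shows that the constant $3/2$ in $\Psi$ cannot be replaced by one below $\sqrt2$.

**Example 2: the whole leverage must be subtracted.** Let $x$ be uniform on $[0,1]$ and let the labels be independent fair coins, so that the risk is at least $1/2$. Choose $l(\lambda-\gamma c/n)=1$ and let the kernel width tend to zero. Then $K,D\to I$. Hence $m_i\to1/2$ and $h_i\to1/2$ for $i\le l$, while $b,g\to1$, $\Gamma\to l/u$ and $\|f\|_k\to\sqrt l/2$.

Suppose $h_i$ were replaced by $(1-\varepsilon)h_i$ in the definition of $\tau$, for a fixed $\varepsilon\in(0,1]$. For $\eta<\varepsilon/6$ we would get $\tau(3\eta)=0$, and the right-hand side of (4) would tend to zero. The modified statement is therefore false.

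## 6. Conclusions

The complexity term $\rho/\sqrt n$ for SMIR is available without the hidden labels. After the leverage correction, the labeled sample estimates the error almost as an independent test set would, and the unlabeled inputs supply the constants needed to certify this. Whether the norm can also be removed from the $1/\sqrt n$ term remains open.

# Appendix

## A. Proof of Theorem 1

### A.1. Definitions

Permuting the sample permutes the rows and columns of $K^{1/2}$ and $M$. By exchangeability, we may fix all $n$ pairs $(x_j,y_j)$ and let the labeled set $S$ be a uniformly random $l$-subset of $[n]$. Write $U=[n]\setminus S$.

For any $T\subseteq[n]$, define

$$Q_T=\sum_{i\in T}z_iz_i^\top+lM,\qquad W_T=Q_T^{-1}\sum_{i\in T}z_ie_{y_i}^\top,\qquad h_j(T)=z_j^\top Q_T^{-1}z_j .$$

The regularizer is $lM$ whatever the size of $T$. Let $m_j(T)$ be the margin of the score vector $W_T^\top z_j$ at the label $y_j$. The quantities of Section 2 correspond to $T=S$.

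For $T'\subseteq T$, multiplying both sides by $Q_T$ verifies

$$W_T-W_{T'}=Q_T^{-1}\sum_{j\in T\setminus T'}z_j\,(e_{y_j}-W_{T'}^\top z_j)^\top.\tag{6}$$

For $i\in T$ we have $0\le h_i(T)<1$, and (6) gives

$$W_T^\top z_i=(1-h_i(T))\,W_{T\setminus i}^\top z_i+h_i(T)\,e_{y_i}.$$

Taking margins yields the leave-one-out identity

$$m_i(T)-h_i(T)=(1-h_i(T))\,m_i(T\setminus i).\tag{7}$$

The proof has three steps. Step 1 constructs a statistic with mean at most one. Step 2 bounds the effect of adding points. Step 3 shows that the statistic is large whenever the theorem fails.

### A.2. Step 1

A *marking rule* assigns a subset $\mathcal M(T)\subseteq T$ to every $T\subseteq[n]$. Given $S$, call a sequence $j_1,\dots,j_p$ of distinct elements of $U$ a *chain* if $j_s\in\mathcal M(T_s)$ for every $s$, where $T_s=S\cup\{j_1,\dots,j_s\}$. Put

$$Z_p(S)=u^{-p}\sum_{\text{chains}}\ \prod_{s=1}^p\frac{l+s}{|\mathcal M(T_s)|}.$$

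**Lemma 4 (Counting Lemma).** *For every marking rule and every $p\ge1$, we have $\mathbb E_SZ_p(S)\le1$.*

*Proof.* There are no chains if $p>u$, so assume $p\le u$. Fix $T$ of size $l+p$. Starting from $T$, repeatedly delete a uniformly chosen marked element of the current set, and stop if there is none.

For a pair consisting of a set $S$ and a chain with $T_p=T$, the product $\prod_s|\mathcal M(T_s)|^{-1}$ is the probability that the first $p$ deletions are $j_p,\dots,j_1$. These events are disjoint, so the products sum to at most one. Summing over $T$ gives

$$\mathbb E_SZ_p(S)\le\frac{\binom n{l+p}}{\binom nl}\prod_{s=1}^p\frac{l+s}{u}=\prod_{s=1}^p\frac{u-s+1}{u}\le1.\qquad\square$$

### A.3. Step 2

Put $\xi_j=Q_S^{-1/2}z_j$ and $r_j=\Pi(e_{y_j}-W_S^\top z_j)$. The definitions give

$$\sum_{i\in S}\xi_i\xi_i^\top\preceq I,\qquad\sum_{j\in U}\xi_j\xi_j^\top\preceq\frac{u\Gamma}{l}I,\qquad\|\xi_j\|^2=h_j(S),\qquad\|r_j\|\le b\ \ (j\in U).\tag{8}$$

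**Lemma 5 (Stability Lemma).** *Let $J\subseteq U$ and $T=S\cup J$, and put*

$$\mathcal E(J)=\min\Big\{\frac{|J|b^2}{4},\ \Big\|\sum_{j\in J}\xi_jr_j^\top\Big\|_F^2\Big\}.$$

*Then*

$$\sum_{i\in S}(m_i(T)-m_i(S))^2\le\mathcal E(J),\qquad\sum_{j\in U}(m_j(T)-m_j(S))^2\le\frac{u\Gamma}{l}\,\mathcal E(J).$$

*Moreover, $h_i(T)\le h_i(S)$ for all $i$, and $\sum_{i\in S}(h_i(S)-h_i(T))\le|J|g$.*

*Proof.* Let $\Xi$ have columns $\xi_j$ and let $A$ have rows $r_j^\top$, for $j\in J$. By (6),

$$G:=Q_S^{1/2}(W_T-W_S)\Pi=(I+\Xi\Xi^\top)^{-1}\Xi A .$$

The matrix $(I+\Xi\Xi^\top)^{-1}$ is a contraction. The singular values of $(I+\Xi\Xi^\top)^{-1}\Xi$ have the form $\sigma/(1+\sigma^2)\le1/2$. Together these facts give $\|G\|_F^2\le\mathcal E(J)$.

For any $w\in\mathbb R^c$ and $y\ne y'$ we have $|w_y-w_{y'}|\le\|\Pi w\|$. Hence $|m_j(T)-m_j(S)|\le\|G^\top\xi_j\|$, and the first two claims follow from (8).

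Leverages decrease because $Q_T\succeq Q_S$. Finally,

$$\sum_{i\in S}(h_i(S)-h_i(T))\le\operatorname{tr}\big((Q_S^{-1}-Q_T^{-1})Q_S\big)=\sum_{j\in J}h_j(T),$$

and $h_j(T)\le\min\{1,h_j(S)\}\le g$ for $j\in J$. $\square$

### A.4. Step 3

We prove (2) and (3) together, with the following choices.

| | For (2) | For (3) |
|---|---|---|
| $i\in T$ is marked if | $m_i(T\setminus i)\le\theta+\eta$ | $m_i(T\setminus i)>-\eta$ |
| $C$ consists of $j\in U$ with | $m_j(S)\le\theta$ | $m_j(S)>0$ |
| $C_0$ consists of $i\in S$ with | $m_i(S)-h_i(S)\le\theta+2\eta$ | $m_i(S)-h_i(S)>-3\eta$ |

Neither marking rule depends on $S$. Put $R=|C|/u$ and $t=|C_0|/l$. In both cases the claim is $R\le\Psi(t)$.

For integers $v\ge0$, define the deterministic numbers

$$L_v=\ln\frac{2(v+1)(v+2)}{\delta},\qquad p_v=\big\lceil2^{-v}\sqrt{lL_v}\big\rceil .$$

By Lemma 4, Markov's inequality and a union bound, with probability at least $1-\delta$,

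$$2Z_{p_v}(S)\le e^{L_v}\quad\text{for all }v\ge0.\tag{9}$$

Fix such an $S$, write $L=L(t)>1$, and suppose for a contradiction that $R>\Psi(t)$.

**Choice of the chain length.** Take $v$ with $4^{-v-1}<R/\omega\le4^{-v}$, and put $p=p_v$. Since $R>t$ and $R>7\omega/l$, we have $v\le\ln\min\{l,\omega/t\}$. Thus $L_v\le L$, and

$$p\le2\sqrt{lLR/\omega}+1\le\tfrac52\sqrt{lLR/\omega}.\tag{10}$$

The number $x=2^v\sqrt{R/\omega}$ lies in $(1/2,1]$, where $x+1/(2x)\le3/2$. Consequently

$$\frac{RL_v}{p}+\frac{\omega p}{2l}\le\Big(x+\frac1{2x}\Big)\sqrt{\frac{\omega RL_v}{l}}+\frac{\omega}{2l}\le\frac32\sqrt{\frac{\omega RL}{l}}+\frac{\omega}{2l}.\tag{11}$$

Define

$$V=\beta\Big(5gp+\frac{4\Gamma p^2}{lR}\Big).$$

By (10) and the definitions of $\omega$ and $\zeta$,

$$\frac pu+\frac{(1+\Gamma)V}{l}\le\frac{(\omega-1)p}{2l}+\frac{\zeta L}{l}.\tag{12}$$

The right-hand side of (12) is at most

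$$\frac54\sqrt{\frac{\omega RL}{l}}+\frac{\zeta L}{l}\le\frac R4+\Big(\frac{25}{16}\omega+\zeta\Big)\frac Ll\le\frac R2,$$

where the last step uses $R>(7\omega+4\zeta)L/l$. Put $N'=|C|-(p-1)-\lfloor u\Gamma V/l\rfloor$ and $R'=N'/u$. Then

$$R\ge R'\ge R-\frac pu-\frac{\Gamma V}{l}\ge\frac R2 .\tag{13}$$

In particular, $N'$ is a positive integer.

**Construction of many chains.** We draw $j_1,\dots,j_p$ sequentially, writing $J_s=\{j_1,\dots,j_s\}$ and $T_s=S\cup J_s$. At step $s$, call $j\in C\setminus J_{s-1}$ *eligible* if

$$|m_j(T_{s-1})-m_j(S)|\le\eta .$$

If there are at least $N'$ eligible indices, draw $j_s$ uniformly from the first $N'$ of them. Otherwise draw it uniformly from the first $N'$ elements of $C\setminus J_{s-1}$. Every possible sequence has probability $(N')^{-p}$.

By (8), the average of $\xi_jr_j^\top$ over any $N'$ elements of $U$ has squared Frobenius norm at most

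$$\frac1{(N')^2}\cdot\frac{u\Gamma}{l}\cdot N'b^2=\frac{b^2\Gamma}{lR'}\le\frac{2b^2\Gamma}{lR}.$$

Write $\sum_{j\in J_s}\xi_jr_j^\top$ as the sum of the conditional means of its terms plus a martingale $X_s$. For $s\le p$, the first part has squared norm at most $2p^2b^2\Gamma/(lR)$.

If $g<1$, then $\mathbb E\|X_p\|_F^2\le pgb^2$. Doob's maximal inequality then gives $\max_s\|X_s\|_F^2\le2pgb^2$ with probability at least $1/2$. On that event,

$$\frac{\mathcal E(J_s)}{\eta^2}\le\beta\Big(4gp+\frac{4\Gamma p^2}{lR}\Big)=V-\beta gp\qquad(0\le s\le p).\tag{14}$$

If $g=1$, then (14) always holds, because $\mathcal E(J_s)\le pb^2/4$. In either case at least $(N')^p/2$ possible sequences satisfy (14). Call them *good*.

Along a good sequence, Lemma 5 shows that at each step at most $\lfloor u\Gamma V/l\rfloor$ unlabeled margins differ from their initial values by more than $\eta$. So at least $N'$ indices are eligible at every step, and each $j_s$ is eligible. Since $j_s\in C$ and $T_s\setminus j_s=T_{s-1}$, the table gives $j_s\in\mathcal M(T_s)$. Every good sequence is therefore a chain.

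**The number of marked points.** Fix a good sequence, and let $i\in S$ be marked in $T_s$.

For (2), identity (7) and $\theta+\eta\ge0$ give $m_i(T_s)-h_i(T_s)\le\theta+\eta$. Since $h_i(T_s)\le h_i(S)$, either $i\in C_0$ or its margin has moved by more than $\eta$.

For (3), identity (7) gives $m_i(T_s)-h_i(T_s)>-\eta$. So either $i\in C_0$, or its margin or its leverage has moved by more than $\eta$.

By Lemma 5 and (14), at most $V-\beta gp$ labeled margins move that far. At most $gp/\eta\le\beta gp$ labeled leverages do, since $b\ge1\ge\eta$. Counting the $s$ added points as well, we obtain in both cases

$$|\mathcal M(T_s)|\le lt+V+s .$$

**Conclusion.** Restrict the sum defining $Z_p$ to good sequences and apply the inequality of arithmetic and geometric means:

$$2Z_p(S)\ge(R')^p\prod_{s=1}^p\frac{l}{lt+V+s}\ge\left(\frac{R'}{t+V/l+(p+1)/(2l)}\right)^p .$$

By (9), together with $e^{-x}\ge1-x$ and $R'\le R$,

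$$R'\le t+\frac Vl+\frac{p+1}{2l}+\frac{RL_v}{p}.$$

Applying (13), (12) and (11) in turn gives

$$R\le t+\frac{RL_v}{p}+\frac{\omega p}{2l}+\frac1{2l}+\frac{\zeta L}{l}\le t+a\sqrt R+a',$$

where $a=\frac32\sqrt{\omega L/l}$ and $a'=(\omega+\zeta)L/l$. It follows that $\sqrt R\le a+\sqrt t+\sqrt{a'}$. Substituting back,

$$R\le t+a\sqrt t+\tfrac32(a^2+a')\le\Psi(t).$$

This contradiction proves (2) and (3). $\square$

## B. Proof of Theorem 2

We use the standard Rademacher bound (Bartlett & Mendelson, 2002), in the form proved in Appendix B.2.2 of Niu et al. (2013). For a fixed class $\mathcal G$ of $[0,1]$-valued functions, with probability at least $1-\delta'$, every $\psi\in\mathcal G$ satisfies

$$\mathbb E\psi\le\frac1n\sum_{j=1}^n\psi(x_j,y_j)+\mathcal R_n(\mathcal G)+\sqrt{\frac{\ln(1/\delta')}{2n}}.\tag{15}$$

Here $\mathcal R_n(\mathcal G)=\mathbb E\sup_{\psi\in\mathcal G}\frac2n\sum_j\sigma_j\psi(x_j,y_j)$, and the $\sigma_j$ are independent uniform signs.

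Let $\ell_\eta(z)=\min\{1,\max\{0,1-z/\eta\}\}$. For each integer $r\ge1$, let $\mathcal G_r$ consist of the functions $\ell_\eta\circ m$ obtained from all score functions in the Hilbert space with $\rho\le r$. We claim that $\mathcal R_n(\mathcal G_r)\le2r/\sqrt n$.

For $c=2$, scalar contraction contributes a factor $1/\eta$, and $\mathbb E\|\sum_j\sigma_jk(x_j,\cdot)\|_k\le B_k\sqrt n$. This proves the claim.

For $c>2$, we use the inequality of Maurer (2016): if each $\psi_j$ is $\Lambda$-Lipschitz on Euclidean $\mathbb R^c$, then

$$\mathbb E\sup_q\sum_j\sigma_j\psi_j(q(x_j))\le\sqrt2\,\Lambda\,\mathbb E\sup_q\sum_{j,y}\sigma_{jy}q_y(x_j).$$

Here $\Lambda=\sqrt2/\eta$. By Cauchy–Schwarz, the last expectation is at most $B_k\sqrt{cn}$ times the radius $r\eta/(2\sqrt cB_k)$. This again proves the claim.

Apply (15) to every $\mathcal G_r$ with $\delta'=\delta/(r(r+1))$. The failure probabilities sum to $\delta$, so $r$ may be chosen after seeing the data.

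The risk is at most $\mathbb E\,\ell_\eta(m)$, and $\ell_\eta(z)\le\mathbf 1\{z\le\eta\}$. A labeled point with $m_i\le\eta$ is counted in $\tau(3\eta)$. Hence (2) with $\theta=\eta$ gives, with probability at least $1-\delta$,

$$\frac1n\sum_{j=1}^n\ell_\eta(m_j)\le\frac{l\,\tau(3\eta)+u\,R_u(\eta)}{n}\le\Psi\big(\tau(3\eta)\big).$$

A union bound over the two events proves (4). $\square$

## C. Proof of Proposition 3

The bound on $\kappa$ follows from $\|z_j\|^2\le B_k^2$ and $\bar Q\succeq l(\lambda-\gamma c/n)D$.

We use the following case of Theorem 2.2 of Tropp (2011). Draw $l$ matrices without replacement from a finite family of positive semidefinite $n\times n$ matrices, each of norm at most $\Lambda$. If their sum has expectation $I$, then its smallest eigenvalue is at most $1/2$ with probability at most $n\exp(-1/(8\Lambda))$.

Apply this to the matrices $\bar Q^{-1/2}(z_jz_j^\top+M)\bar Q^{-1/2}$. Their norms are at most $\kappa+1/l$. Their sum over $S$ is $\bar Q^{-1/2}Q\bar Q^{-1/2}$, which has expectation $I$ because $\sum_jz_jz_j^\top=K$.

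With the stated probability, therefore, $Q\succeq\bar Q/2$. This gives $h_j\le2\kappa$ for every $j$. It also gives $K\preceq(2n/l)Q$, so $\|H\|_2\le2n/l$ and $\Gamma\le2n/u$. $\square$
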